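# Exponential lower bounds for descent training of product unit neural networks with exponential weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The back-propagation (BP) algorithm for product unit neural networks with exponential weights (PUNNs) is known to be monotone and to drive the gradient to zero, provided that the weights stay bounded and the learning rate is small in terms of that bound. In this paper only the data and the initial weights are assumed bounded. For a smooth sigmoidal output unit, the worst-case number of descent steps needed to reach gradient norm $\varepsilon$ is shown to be $\exp(\Theta(1/\varepsilon))$. BP attains the upper bound. The lower bound uses two product units and eleven exactly learnable examples with signed real inputs, one entry of which depends on $\varepsilon$. It allows arbitrary search directions, as long as each step either never exceeds the initial error or has a randomized length and ends without exceeding it. Lower bounds for fixed training sets are also proved. On one such set, for every constant learning rate and almost every initial weight of small error, BP cannot both be monotone and drive the gradient to zero.

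*MSC:* 68T07; 90C26; 90C60

*Keywords:* Neural network; Product unit; Back-propagation algorithm; Descent method; Lower bound

## 1. Introduction

A product unit raises its inputs to trainable powers and multiplies the results. Networks of such units (PUNNs) were introduced by Durbin and Rumelhart [6]. Their training difficulties are usually attributed to local minima, and for this reason BP has been combined with random search [8]. Zhang, Wu, Chen and Xiong [17] analysed the BP stage. They proved that the error decreases and its gradient tends to zero if the weights remain bounded and the learning rate is small enough. Their proof gives gradient norm $\varepsilon$ after $O(\varepsilon^{-2})$ steps. However, the learning rate and the hidden constant both depend on the weight bound, which is unknown before training. Our concern is what can be guaranteed from the data and the initial weights alone.

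For functions with a Lipschitz gradient, the order $\varepsilon^{-2}$ is optimal for first-order methods [3]. Li et al. [9] extended the upper bound to a weaker smoothness condition. Beyond that condition they proved an exponential lower bound for constant-step gradient descent, on a function chosen after the step size. In [12,16], purpose-built functions are given on which individual methods diverge or need exponentially many evaluations. Gradient descent can also take time exponential in the dimension [5] or in the depth of a network [15].

The closest earlier result is due to Jarre [7], from whom we take the idea of counting the segments of a descent path. On a polynomial in $n$ variables, he showed that every piecewise linear descent path needs at least $0.72\cdot1.618^n$ segments to reduce the function value by 75%. In that example the dimension grows and the second derivatives stay bounded along descent paths, so the cost of a small gradient is still polynomial in $1/\varepsilon$ (cf. [4]).

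We prove a lower bound exponential in $1/\varepsilon$ itself, for the square error of a network with eleven weights. It holds for all search directions, covers randomized jumps as well as descent paths, and is matched by BP up to the constant in the exponent. Local minima play no part in it: every stationary point below the initial error is a global minimum.

Section 2 recalls the network, and Section 3 defines the training methods covered. The theorems are stated in Section 4 and the training sets are described in Section 5. Section 6 concludes the paper. All proofs are in Appendix A.

## 2. Product unit neural networks with exponential weights

We use the model of [17]. There are $N$ inputs, $M$ product units and one output. An input $\mathbf x=(x_1,\dots,x_N)$ has nonzero components, and $x_1=-1$ is the bias. The $m$th unit has exponents $w_{m,1},\dots,w_{m,N}$ and output weight $a_m$, and it returns the real part of $\prod_n x_n^{w_{m,n}}$. With threshold $b$, the output node receives

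$$
s(\mathbf W,\mathbf x)=\sum_{m=1}^M a_m\Big(\prod_{n=1}^N|x_n|^{w_{m,n}}\Big)\cos\Big(\pi\sum_{n:\,x_n<0}w_{m,n}\Big)-b,\tag{1}
$$

where $\mathbf W\in\mathbb R^{MN+M+1}$ collects all the weights. The network output is $g(s(\mathbf W,\mathbf x))$ for an activation function $g$.

As noted in [17], Schmitt [14] cautioned against discarding the imaginary part when the inputs are real rather than Boolean. Our examples lie in this regime, where the exponential and the cosine in (1) act together.

## 3. BP algorithm and descent methods for PUNN training

For a training set $\{\mathbf x^j,O^j\}_{j=1}^J$, put $s_j(\mathbf W)=s(\mathbf W,\mathbf x^j)$ and

$$
E(\mathbf W)=\frac12\sum_{j=1}^J\big(g(s_j(\mathbf W))-O^j\big)^2.\tag{2}
$$

BP with learning rates $\eta_k>0$ is the iteration

$$
\mathbf W^{k+1}=\mathbf W^k-\eta_k\nabla E(\mathbf W^k).\tag{3}
$$

Theorem 1 of [17] assumes that (A1) $g,g',g''$ are bounded; (A2) the weight vectors generated are bounded by a constant $C_2$; and (A3) $\eta_k\equiv\eta$ lies below a threshold computed from $g$, $C_2$ and the data. It concludes that

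$$
E(\mathbf W^{k+1})\le E(\mathbf W^k)\ \text{ for all }k,\qquad \lim_{k\to\infty}\|\nabla E(\mathbf W^k)\|=0.\tag{4}
$$

Our lower bounds apply to the following larger class of methods.

**Definition.** Let $\kappa\ge1$. At step $k$, a *descent method with parameter $\kappa$* chooses a vector $\mathbf V^k$ and one of two kinds of step. These choices may depend in any measurable way on the whole function $E$, on the past, and on auxiliary randomness.

* **(D1)** Put $\mathbf W^{k+1}=\mathbf W^k+\mathbf V^k$. This is allowed if $E(\mathbf W^k+\tau\mathbf V^k)\le E(\mathbf W^0)$ for all $\tau\in[0,1]$.
* **(D2)** Draw $U_k>0$ such that, conditionally on everything chosen so far, $\ln U_k$ has a density bounded by $\kappa$. Then either stay at $\mathbf W^k$ or move to $\mathbf W^k+U_k\mathbf V^k$. The move is allowed if the error at the new point is at most $E(\mathbf W^0)$.

BP under (A1)–(A3) makes steps of kind (D1), because the one-step estimate of [17] also applies with $\tau\eta$ in place of $\eta$. So does a line search to the first local minimum along any descent direction.

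Kind (D2) permits jumps over regions of high error. It includes random search with centred Gaussian trial steps of any covariance, accepted when the error decreases; here $\kappa$ depends only on the dimension. It also includes backtracking along any direction if each trial length is multiplied by a fresh uniform factor from $[1-\nu,1+\nu]$, $0<\nu<1$. In that case $\kappa=1/\nu$, and each trial counts as a step. Some restriction on jumps is necessary, since a method that knows $E$ could otherwise move to a minimizer at once.

## 4. Main results

We use two assumptions:

* **(B1)** $g\in C^2(\mathbb R)$, and $g,g',g''$ are bounded;
* **(B2)** $g'(t)>0$ for all $t$.

Both hold for the logistic function and for $\tanh$. All norms are Euclidean. The first theorem is a routine upper bound, included for comparison.

**Theorem 1.** *Assume* (B1), *and let $X$ bound $\|\mathbf W^0\|$, all $|O^j|$ and all $|\ln|x_n^j||$. There are constants $K,C$, depending only on $g,N,M,J,X$, with the following property. BP with $\eta_k=K^{-1}e^{-K(\|\mathbf W^k\|+1)}$ is monotone, makes only steps of kind* (D1), *and for each $\varepsilon\in(0,1]$ reaches $\|\nabla E(\mathbf W^k)\|\le\varepsilon$ for some $k\le e^{C/\varepsilon}$.*

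The other theorems concern the training sets of Section 5. These have $N=4$, $M=2$, $J=11$ and $1/16\le|x_n^j|\le16$. They are determined by $g$, one input entry $\xi$, and the last target $O^{11}$.

**Theorem 2.** *Assume* (B1) *and* (B2). *There are a target $O^{11}$, an initial weight $\mathbf W^0$ and constants $c,C,\lambda_0>0$, all depending only on $g$, such that the following hold for $\xi=e^{-\lambda}$, $0<\lambda\le\lambda_0$.*

(i) *If $E(\mathbf W)\le E(\mathbf W^0)$, then $\|\nabla E(\mathbf W)\|\ge c\lambda\sqrt{E(\mathbf W)}$. For every constant learning rate $\eta\le e^{-C/\lambda}$, BP satisfies $\|\mathbf W^k\|\le C/\lambda$ for all $k$ and converges to a point of zero error.*

(ii) *For every descent method with parameter $\kappa$ and every $k$,*

$$
\Pr\Big\{\|\nabla E(\mathbf W^i)\|\le c\lambda\ \text{ or }\ E(\mathbf W^i)\le\tfrac12E(\mathbf W^0)\ \text{ for some }i\le k\Big\}\le C\kappa(k+1)e^{-c/\lambda}.\tag{5}
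$$

Take $\lambda=\varepsilon/c$. The data and $\mathbf W^0$ are bounded independently of $\varepsilon$. Hence, for fixed $\kappa$, Theorems 1 and 2 show that the worst-case cost of reaching gradient norm $\varepsilon$ with probability $1/2$ is $\exp(\Theta(1/\varepsilon))$. The lower bound survives even if trial lengths are randomized only by a relative amount $e^{-c/(2\lambda)}$.

By (i), these examples satisfy (A1)–(A3) for small $\eta$, with $C_2=O(1/\lambda)$. So the constant in the $O(\varepsilon^{-2})$ bound obtained from [17] must grow exponentially with $C_2$. The whole cost comes from moving along straight lines, since gradient flow always reaches gradient norm $\varepsilon$ by time $E(\mathbf W^0)/\varepsilon^2$.

In the next two theorems the training set is fixed.

**Theorem 3.** *In each case below, $\inf E=0$, and there is $E_1>0$ such that the stated bound holds almost surely for all large $k$, for every descent method started at any $\mathbf W^0$ with $E(\mathbf W^0)<E_1$.*

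(i) *Assume* (B1) *and* (B2). *Given $\theta\in(0,1]$, let $\xi=e^{-\theta/71}$ and $O^{11}=g(0)$. Then*

$$\min\{E(\mathbf W^k),\|\nabla E(\mathbf W^k)\|\}\ge k^{-\theta}.$$

(ii) *Let $g(t)=\frac12+\frac1\pi\arctan(\operatorname{arsinh}(\operatorname{arsinh}t))$, $\xi=2$ and $O^{11}=1$. Then, for an absolute constant $c>0$,*

$$\|\nabla E(\mathbf W^k)\|\ge\frac{c}{\ln k\,(\ln\ln k)^3}.$$

Part (i) rules out any polynomial rate with an exponent independent of the data, even for the logistic function. The sigmoid in (ii) is analytic and satisfies (B1) and (B2), although it saturates slowly. For it, the rate $\min_{i\le k}\|\nabla E(\mathbf W^i)\|=O(1/\ln k)$ of Theorem 1 is optimal on a single training set, up to a factor $(\ln\ln k)^3$.

The last theorem imposes no condition between consecutive iterates.

**Theorem 4.** *Let $g$ be the logistic function, and take the training set and $E_1$ of Theorem* 3(i). *For every constant learning rate $\eta>0$, BP violates* (4) *for almost every $\mathbf W^0$ in the nonempty open set $\{E<E_1\}$.*

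Thus (A2) cannot be deleted from the theorem of [17], whatever threshold replaces the one in (A3).

## 5. The training sets

Write the exponents of unit $m\in\{1,2\}$ as $(\phi_m,q_m,p_m,r_m)$, and put

$$
A_m=a_m\cos\pi\phi_m,\qquad B_m=a_m\cos\pi(\phi_m+q_m),
$$
$$
\alpha_m=\phi_m+r_m,\qquad \beta_m=\alpha_m+p_m,\qquad L=L(\mathbf W)=\tfrac12(p_1+p_2).
$$

The examples are listed in Table 1. All have $x_1=-1$, sums run over $m=1,2$, and $O^j=g(s_j^*)$ for $j\le10$.

**Table 1.** The training examples, with $\xi\in[1/2,2]$.

| $j$ | $(x_2,x_3,x_4)$ | $s_j+b$ | $s_j^*$ |
|---|---|---|---|
| $1,\dots,5$ | $(4^{j-3},1,1)$ | $\sum A_m4^{(j-3)q_m}$ | $2^{j-3}+2^{3-j}$ |
| $6$ | $(-1,1,1)$ | $\sum B_m$ | $0$ |
| $7$ | $(-4,1,1)$ | $\sum B_m4^{q_m}$ | $-3/2$ |
| $8$ | $(-1,2,1)$ | $\sum B_m2^{p_m}$ | $0$ |
| $9$ | $(16,2,-1)$ | $\sum a_m16^{q_m}2^{p_m}\cos\pi\alpha_m$ | $0$ |
| $10$ | $(1/16,-2,-1)$ | $\sum a_m16^{-q_m}2^{p_m}\cos\pi\beta_m$ | $0$ |
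| $11$ | $(1,\xi,1)$ | $\sum A_m\xi^{p_m}$ | |

The first seven examples are fitted exactly by

$$
a_1=a_2=\sqrt2,\quad\phi_1=\phi_2=\tfrac14,\quad q_1=-q_2=\tfrac12,\quad b=0,\tag{6}
$$

for which $A_1=A_2=B_2=1$ and $B_1=-1$. When the error is small, they hold these weights near (6), up to symmetries. For $L\ge0$, Example 8 then forces $p_1\approx p_2\approx L$.

In Example 9, unit 1 has about sixteen times the amplitude of unit 2, so $\alpha_1$ stays near a half-integer. In Example 10 the roles are reversed, so $\beta_2$ stays near a half-integer. As $L$ grows, $\alpha_2=\beta_2-p_2$ therefore rotates, and $\alpha_1$ must oscillate so that two terms of size $2^L$ cancel. The result is a winding valley whose width in these directions is of order $2^{-L}$.

Example 11 tilts the floor of the valley. In Theorem 2 the slope is of order $\lambda$ over a length of order $1/\lambda$.

## 6. Conclusion

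With only the data and the initial weights bounded, descent training of PUNNs needs $\exp(\Theta(1/\varepsilon))$ steps in the worst case to reach gradient norm $\varepsilon$. Within the class (D1)–(D2), neither better directions nor random search improve on BP, apart from the constant in the exponent. The boundedness assumption of [17] cannot be dropped, and the exponential dependence on the weight bound is unavoidable.

These are results about descent, not about computational hardness. Theorems 2 and 3 do not cover restarts at a higher error, or unrandomized jumps over regions of higher error. We also leave open whether a single training set can force a cost superpolynomial in $1/\varepsilon$ when $g$ is logistic.

## Appendix A

Five lemmas come first, followed by the proofs of the theorems. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend at most on $g$. We write $|T|$ for the Lebesgue measure of a set $T\subset\mathbb R$.

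For $\delta>0$, put $Q=[-\delta,\delta]^7$, $\mathbf v(\mathbf W)=(s_j-s_j^*)_{j=1}^7$ and

$$
\Omega=\{\mathbf W:\ |s_j-s_j^*|\le\delta\ \ (1\le j\le10),\ \ \max\{p_1,p_2\}\ge0\}.
$$

The set $\Omega$ is closed. Interchanging the two units preserves $\Omega$, $L$ and every $s_j$. The amplitudes in Examples 9 and 10 are

$$H_{9,m}=|a_m|16^{q_m}2^{p_m},\qquad H_{10,m}=|a_m|16^{-q_m}2^{p_m}.$$

**Lemma 5.** *Label the units so that $q_1\ge q_2$. For all sufficiently small $\delta$, the following hold with absolute implied constants.*

(a) *If $\mathbf v(\mathbf W)\in Q$, then $q_m,b,A_m,B_m,|a_m|$ are smooth functions of $\mathbf v$ and differ from their values at* (6) *by $O(\|\mathbf v\|)$. The Jacobian of $\mathbf v$ with respect to $\mathbf z=(a_1,\phi_1,q_1,a_2,\phi_2,q_2,b)$ has an inverse of norm $O(1)$.*

(b) *On $\Omega$ we have $p_m=L+O(\delta)$ and*

$$
2^{-L}H_{9,1},\ 2^{-L}H_{10,2}=4\sqrt2+O(\delta),\qquad 2^{-L}H_{9,2},\ 2^{-L}H_{10,1}=\tfrac{\sqrt2}4+O(\delta),\tag{A.1}
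$$
$$
|\cos\pi\alpha_1|,\ |\cos\pi\beta_2|\le\tfrac1{16}+O(\delta).\tag{A.2}
$$

(c) *For each $\mathbf v\in Q$ and $\ell\ge1$, there is $\mathbf W\in\Omega$ with $\mathbf v(\mathbf W)=\mathbf v$, $p_2=\ell$ and $s_8=s_9=s_{10}=0$.*

**Proof.** (a) We use Prony's method. Let $\zeta_m=4^{q_m}$ and

$$d_j=s_{j+1}-s_j=\sum_mA_m(\zeta_m-1)\zeta_m^{j-3},\qquad 1\le j\le4.$$

Then

$$d_{j+2}=(\zeta_1+\zeta_2)d_{j+1}-\zeta_1\zeta_2d_j,\qquad j=1,2.$$

This is a linear system for $\zeta_1+\zeta_2$ and $\zeta_1\zeta_2$. At $\mathbf v=0$ we have $(d_j)=(-\frac74,-\frac12,\frac12,\frac74)$. The determinant is then $d_1d_3-d_2^2=-\frac98$, and the solution is $(\frac52,1)$. Hence $\zeta_1,\zeta_2$ are smooth functions of small $\mathbf v$, close to $2$ and $\frac12$.

Examples 3–5 now form a Vandermonde system for $(A_1,A_2,-b)$ with nodes $\zeta_1,\zeta_2,1$. Examples 6–7 form one for $(B_1,B_2)$. Finally,

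$$a_me^{i\pi\phi_m}=A_m+i\,\frac{A_m\cos\pi q_m-B_m}{\sin\pi q_m}$$

is a smooth function of $\mathbf v$, close to $1+i$. Taking a local branch of polar coordinates, we recover $\mathbf z$ from $\mathbf v(\mathbf z)$ by a map with bounded derivative. This proves (a). The inverse function theorem at (6) also shows that every $\mathbf v\in Q$ is attained.

(b) We have $B_12^{p_1}+B_22^{p_2}=s_8+b=O(\delta)$. Dividing by $2^{\max\{p_1,p_2\}}\ge1$ and using (a) gives $p_1-p_2=O(\delta)$. This yields (A.1), without using Examples 9 and 10. Dividing $s_9+b=O(\delta)$ by $H_{9,1}$, and $s_{10}+b=O(\delta)$ by $H_{10,2}$, gives (A.2).

(c) Choose $\mathbf z$ attaining $\mathbf v$. Put $p_2=\ell$ and $2^{p_1}=(b-B_22^\ell)/B_1>0$. Then $s_8=0$ and (A.1) holds. The weights $r_1,r_2$ can be used to prescribe $\alpha_1,\beta_2$ freely. The equations $s_9=s_{10}=0$ take the form

$$\cos\pi\alpha_1=F_1(\beta_2),\qquad\cos\pi\beta_2=F_2(\alpha_1),$$

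where $F_1,F_2$ are continuous and $|F_i|\le\frac1{16}+O(\delta)<1$. The map $(\alpha_1,\beta_2)\mapsto\pi^{-1}(\arccos F_1(\beta_2),\arccos F_2(\alpha_1))$ has a fixed point in $[0,1]^2$ by Brouwer's theorem. □

We now fix $\delta\le1/100$ so small that all the $O(\delta)$ and $O(\|\mathbf v\|)$ terms in the statement of Lemma 5 are at most $1/100$. In particular, $L\ge-1$ on $\Omega$. Under (B2), put

$$E_*=\tfrac12\min_{j\le10,\ \pm}\big(g(s_j^*\pm\delta)-g(s_j^*)\big)^2>0.$$

Then $E(\mathbf W)<E_*$ implies $|s_j-s_j^*|<\delta$ for all $j\le10$.

**Lemma 6.** *Let $\mathbf W\in\Omega$, $\xi\in[1/2,2]$ and $y_j=(g(s_j)-O^j)g'(s_j)$. Then*

$$
\|\nabla E(\mathbf W)\|\ge c\,|\ln\xi|\min\{1,\xi^L\}\Big(\sum_{j\le10}|y_j|+\max\{1,\xi^L\}\,|y_{11}|\Big).\tag{A.3}
$$

*Moreover, the Jacobian $\mathbf S'$ of $\mathbf S=(s_8,s_9,s_{10})$ has three singular values at least $c2^L$.*

**Proof.** Take the $11\times11$ Jacobian of $(s_1,\dots,s_{11})$. Divide rows 8–10 by $2^L$ and row 11 by $\max\{1,\xi^L\}$. By Lemma 5, the resulting matrix has bounded entries. It is block triangular for the row groups $(1,\dots,7)$, $(8,11)$, $(9,10)$ and the column groups $\mathbf z$, $(p_1,p_2)$, $(r_1,r_2)$.

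The determinant of the first diagonal block has modulus at least $c$, by Lemma 5(a). That of the second has modulus

$$
\frac{\ln2\,|\ln\xi|}{2^L\max\{1,\xi^L\}}\,\big|B_1A_22^{p_1}\xi^{p_2}-B_2A_12^{p_2}\xi^{p_1}\big|\ge c\,|\ln\xi|\min\{1,\xi^L\},
$$

because $B_1$ is close to $-1$ and $A_1,A_2,B_2$ are close to $1$. By (A.1) and (A.2), that of the third has modulus at least

$$
\pi^24^{-L}\big(H_{9,1}H_{10,2}|\sin\pi\alpha_1\sin\pi\beta_2|-H_{9,2}H_{10,1}\big)\ge c.
$$

So the least singular value of the scaled matrix is at least $c|\ln\xi|\min\{1,\xi^L\}$. Since $\nabla E=\sum_jy_j\nabla s_j$ and $2^L\ge\frac12$, (A.3) follows.

For the last statement, the minor of $2^{-L}\mathbf S'$ in the columns $p_1,r_1,r_2$ equals $B_12^{p_1-L}\ln2$ times the third determinant. It is therefore bounded away from zero. □

The next estimate is in the spirit of the Turán–Nazarov inequality [10]. The second half of its proof is the classical sublevel set argument (cf. [2]).

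**Lemma 7.** *Let*

$$h(\tau)=\operatorname{Re}\sum_{m=1}^2(u_m+u_m'\tau)e^{z_m\tau},\qquad u_m,u_m',z_m\in\mathbb C,\quad|z_m|\le R.$$

*Suppose that $\mu=\min\{|u_1|,|u_2|,\big||u_1|-|u_2|\big|\}$ and $\omega=\max_m|\operatorname{Im}z_m|$ are positive. Then*

$$\big|\{\tau\in[-1,1]:|h(\tau)|\le1\}\big|\le C(R)\,\mu^{-1/7}\omega^{-1}.$$

**Proof.** Constants in this proof depend only on $R$. Conjugating and relabelling terms, we may assume $\operatorname{Im}z_1=\omega$ and $\operatorname{Im}z_2\ge0$. Put

$$P(z)=\prod_m(z-z_m)^2(z-\bar z_m)^2,\qquad\mathbf h=(h,h',\dots,h^{(7)}),\qquad h_0=\|\mathbf h(0)\|.$$

Since $P(d/d\tau)h=0$, the Laplace transform of $h$ is $P_1/P$, where $P_1$ has degree at most 7 and coefficients bounded by $Ch_0$. Transforming term by term shows that the $m$th term contributes residue $u_m/2$ at $z_m$ and $\bar u_m/2$ at $\bar z_m$.

Consider the circles about $z_1$ of radii $\omega/4$ and $3\omega/4$. Both lie in the open upper half-plane and have distance at least $\omega/4$ from $z_1,\bar z_1,\bar z_2$. At least one also has distance at least $\omega/4$ from $z_2$. The residues inside that circle sum to $u_1/2$ or $(u_1+u_2)/2$. Integrating over it gives $\mu/2\le C\omega h_0(\omega/4)^{-8}$, that is,

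$$h_0\ge c\mu\omega^7.\tag{A.4}$$

It remains to bound the measure by $Ch_0^{-1/7}$. We may assume that $h_0$ exceeds a large constant. The differential equation and Gronwall's inequality give $\|\mathbf h\|\ge ch_0$ and $\|\mathbf h'\|\le Ch_0$ on $[-1,1]$. Hence $[-1,1]$ splits into at most $C$ closed intervals, on each of which $|h^{(i)}|\ge ch_0$ for one index $i\le7$.

An interval with $i=0$ does not meet $\{|h|\le1\}$. Suppose $i\ge1$ and this set has measure $w>0$ in the interval. It then contains $i+1$ points there with mutual distances at least $w/i$. The divided difference of $h$ at these points is at most $Cw^{-i}$ in modulus, and it equals a value of $h^{(i)}/i!$. Thus $w\le Ch_0^{-1/i}\le Ch_0^{-1/7}$. Summing over the intervals and using (A.4) proves the lemma. □

The following lemma is the main step. It says that no straight line meets much of the deep part of the valley.

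**Lemma 8.** *For every straight line $\Gamma\subset\mathbb R^{11}$, the set $T=L(\Gamma\cap\Omega)$ satisfies*

$$\int_T2^{t/8}\,dt\le C,$$

*where $C$ is an absolute constant.*

**Proof.** We may assume that $L$ is not constant on $\Gamma$, and parametrize $\Gamma$ by $t=L$. All weights are then affine in $t$. We keep the labels of the units fixed along $\Gamma$; the consequences of Lemma 5 used below do not depend on the labelling.

Fix an integer $n\ge-1$ such that $T_n=T\cap[n,n+1]$ has positive measure. Let $I$ be the convex hull of $T_n$, and let $d\le1$ be its length. Both ends of $I$ correspond to points of $\Omega$, where $q_m$ and $p_m-L$ are bounded. Hence $q_m$ and $p_m$ vary by at most $C$ over $I$.

Let $\chi$ be the largest absolute slope of $\alpha_1,\alpha_2,\beta_1,\beta_2$. The identity

$$\beta_1+\beta_2-\alpha_1-\alpha_2=2t$$

gives $\chi\ge\frac12$. Let $j\in\{9,10\}$ be an example containing a phase of absolute slope $\chi$. Cut $I$ into $\nu=\lceil\chi d\rceil$ equal pieces.

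Consider a piece containing a point $t_0\in T_n$. Put $t=t_0+\tau d/\nu$, so that the piece corresponds to a subset of $[-1,1]$. The function $h(\tau)=s_j+b$ has the form in Lemma 7, with

$$|\operatorname{Re}z_m|\le C,\qquad\omega=\pi\chi d/\nu\le\pi,\qquad|u_m|=H_{j,m}\big|_{t=t_0}.$$

By (A.1), $\mu\ge c2^n$. Also $|h|\le1$ whenever $t\in T$. So the part of $T_n$ in this piece has measure at most

$$C\,\frac d\nu\,2^{-n/7}\omega^{-1}\le C\,2^{-n/7}\chi^{-1}.$$

Since $\nu/\chi\le d+1/\chi\le3$, we obtain $|T_n|\le C2^{-n/7}$. Multiplying by $2^{(n+1)/8}$ and summing over $n$ completes the proof. □

**Lemma 9.** *Suppose that $\{E\le E(\mathbf W^0)\}\subset\Omega$, and put $L_k=L(\mathbf W^k)$. Every descent method with parameter $\kappa$ satisfies*

$$\mathbb E\Big[\max_{i\le k}2^{L_i/8}\Big]\le2^{L_0/8}+C\kappa k.\tag{A.5}$$

*Moreover, almost surely $L_k\le35\ln k$ for all large $k$.*

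**Proof.** Let $\Phi(t)=2^{t/8}$. For (A.5), it suffices to bound the expectation of $(\Phi(L_{k+1})-\Phi(L_k))_+$ by $C\kappa$, conditionally on the past, on $\mathbf V^k$ and on the kind of step.

Since $L$ is linear, we may assume $L(\mathbf V^k)>0$. Let $T$ be the set in Lemma 8 for the line through $\mathbf W^k$ with direction $\mathbf V^k$. In a step (D1) we have $[L_k,L_{k+1}]\subset T$, so the increment is at most $\int_T\Phi'\le C$.

In a step (D2), the variable $t=L_k+U_kL(\mathbf V^k)$ has density at most $\kappa/(t-L_k)$, and a move requires $t\in T$. By the convexity of $\Phi$, the expected increment is at most

$$\kappa\int_{T\cap(L_k,\infty)}\frac{\Phi(t)-\Phi(L_k)}{t-L_k}\,dt\le\kappa\int_T\Phi'(t)\,dt\le C\kappa.$$

This proves (A.5). Markov's inequality now gives $\Pr\{\Phi(L_k)>k^3\}=O(k^{-2})$. The last statement follows from the Borel–Cantelli lemma and $24/\ln2<35$. □

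**Proof of Theorem 1.** By (1), (2) and (B1), there is $K=K(g,N,M,J,X)$ such that $\Lambda(R)=Ke^{KR}$ bounds $\|\nabla E\|$ and $\|\nabla^2E\|$ on the ball $\|\mathbf W\|\le R$. If $\|\mathbf W\|\le R$ and $\eta\le1/\Lambda(R+1)$, the BP step has length at most 1. Taylor's formula then gives

$$
E(\mathbf W-\tau\eta\nabla E(\mathbf W))\le E(\mathbf W)-\tfrac12\tau\eta\|\nabla E(\mathbf W)\|^2,\qquad0\le\tau\le1.\tag{A.6}
$$

So the stated iteration is monotone and of kind (D1).

Suppose that $\|\nabla E(\mathbf W^i)\|>\varepsilon$ for all $i<k$. Each of these steps lowers $E$ by at least $\varepsilon/2$ times its length. Hence the iterates lie in the ball of radius $R=X+2E(\mathbf W^0)/\varepsilon$, and $\eta_i\ge1/\Lambda(R+1)$. Summing (A.6) gives $k\le2E(\mathbf W^0)\Lambda(R+1)/\varepsilon^2$. Since $E$ is bounded in terms of $g,J,X$, this is at most $e^{C/\varepsilon}$. □

**Proof of Theorem 2.** We first choose the target and the initial weight. Fix $\gamma\in(0,1)$ so small that $O^{11}=g(2-\gamma)$ satisfies

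$$
\tfrac12(g(2)-O^{11})^2<\min\big\{E_*,\ \tfrac12(O^{11}-g(1))^2\big\}.\tag{A.7}
$$

For $\mathbf v\in Q$ and $t\ge0$, use the functions of Lemma 5(a) to define

$$u(\mathbf v,t)=(A_1(\mathbf v)+A_2(\mathbf v))e^{-t}-b(\mathbf v),$$
$$G(\mathbf v,t)=\tfrac12\sum_{j=1}^7\big(g(s_j^*+v_j)-O^j\big)^2+\tfrac12\big(g(u(\mathbf v,t))-O^{11}\big)_+^2,\qquad\hat G(t)=\min_{\mathbf v\in Q}G(\mathbf v,t).$$

The function $\hat G$ is continuous, nonincreasing and independent of $\lambda$. Since $u(0,0)=2$, the function $G(\cdot,0)$ has no zero. Thus $0<\hat G(0)\le G(0,0)<E_*$. For every $\mathbf W$ and $t\ge0$,

$$
\lambda\max\{p_1,p_2\}\le t\quad\Longrightarrow\quad E(\mathbf W)\ge\hat G(t).\tag{A.8}
$$

Indeed, this is clear if $E(\mathbf W)\ge E_*$. Otherwise $\mathbf v=\mathbf v(\mathbf W)\in Q$, and $A_m>0$ gives $s_{11}\ge u(\mathbf v,t)$, so that $E(\mathbf W)\ge G(\mathbf v,t)$.

Let $\hat{\mathbf v}$ minimize $G(\cdot,0)$. It is interior to $Q$, because $G\ge E_*$ on the boundary. We claim that $u(\hat{\mathbf v},0)>2-\gamma$. Otherwise the last term of $G$ has zero gradient at $\hat{\mathbf v}$. Stationarity and (B2) then give $\hat{\mathbf v}=0$, and so $u(\hat{\mathbf v},0)=2$, a contradiction.

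Let $\mathbf W^0$ be given by Lemma 5(c) with $\mathbf v=\hat{\mathbf v}$ and $\ell=1$. It does not depend on $\lambda$, and it has $p_1,p_2>0$. Therefore $s_{11}(\mathbf W^0)$ increases strictly to $u(\hat{\mathbf v},0)$ as $\lambda\downarrow0$. Choose $\lambda_0\le\frac12$ such that $s_{11}(\mathbf W^0)>2-\gamma$ for $\lambda\le\lambda_0$. Then

$$E(\mathbf W^0)<\hat G(0).\tag{A.9}$$

By (A.8) with $t=0$, the set $\mathcal S=\{E\le E(\mathbf W^0)\}$ is contained in $\Omega$.

(i) On $\mathcal S$, (A.7) and (A.9) give $s_{11}>1$, and hence $\xi^L\ge c$. Also $s_{11}\le C$, since $p_m\ge-1$. So all the $s_j$ lie in a fixed compact interval, on which $g'\ge c$. Lemma 6 yields

$$\|\nabla E\|\ge c_1\lambda\sqrt E\quad\text{on }\mathcal S,\tag{A.10}$$

for a constant $c_1>0$.

The rest is Polyak's argument [13]. Put $R=\|\mathbf W^0\|+4\sqrt{E(\mathbf W^0)}/(c_1\lambda)$, and let $\eta\le1/\Lambda(R+1)$. This holds whenever $\eta\le e^{-C/\lambda}$ with $C$ large. If $\mathbf W^k\in\mathcal S$ and $\|\mathbf W^k\|\le R$, then (A.6) and (A.10) give $\mathbf W^{k+1}\in\mathcal S$ and

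$$\tfrac14c_1\lambda\|\mathbf W^{k+1}-\mathbf W^k\|\le\sqrt{E(\mathbf W^k)}-\sqrt{E(\mathbf W^{k+1})}.$$

By induction, $\|\mathbf W^k\|\le R\le C/\lambda$ for all $k$, and the sequence has finite length. Its limit is a stationary point in $\mathcal S$, which has zero error by (A.10).

(ii) Fix $t_1>0$ with $\hat G(t_1)>\frac12\hat G(0)$. Suppose that $\mathbf W\in\mathcal S$ and $L(\mathbf W)\le t_1/\lambda-1$. Then $\lambda\max\{p_1,p_2\}\le t_1$, and (A.8)–(A.10) give

$$E(\mathbf W)>\tfrac12E(\mathbf W^0),\qquad\|\nabla E(\mathbf W)\|>c_1\lambda\sqrt{\hat G(0)/2}.$$

So, for small enough $c$, the event in (5) requires $\max_{i\le k}L_i>t_1/\lambda-1$. By (A.5) and Markov's inequality, this has probability at most $C\kappa(k+1)2^{-t_1/(8\lambda)}$. □

**Proof of Theorem 3.** In both cases, Lemma 5(c) with $\mathbf v=0$ and $\ell\to\infty$ shows that $\inf E=0$.

(i) Put $\lambda=\theta/71$ and $E_1=E_*$. Suppose that $E(\mathbf W)<E_1$. Since $O^{11}=O^8$, we also have $|s_{11}|<\delta$. Hence $A_1\xi^{p_1}+A_2\xi^{p_2}\le1/50$, so $p_1,p_2>0$ and $\mathbf W\in\Omega$. By Lemma 5 and (B2),

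$$\xi^L\le C(|s_{11}|+|b|)\le C(|s_{11}|+\|\mathbf v\|)\le C\sqrt E.$$

Together with Lemma 6, this gives

$$
E\ge ce^{-2\lambda L},\qquad\|\nabla E\|\ge c\lambda e^{-2\lambda L}\qquad\text{on }\{E<E_1\}.\tag{A.11}
$$

By Lemma 9, almost surely $e^{-2\lambda L_k}\ge k^{-70\theta/71}$ for all large $k$. The claim follows.

(ii) Put $E_1=\min\{E_*,\frac12(1-g(20))^2\}$. If $E(\mathbf W)<E_1$, then $s_{11}>20$. By Lemma 5, it follows that $\mathbf W\in\Omega$, $L\ge3$ and $c2^L\le s_{11}\le C2^L$. For $t\ge20$, the formula for $g$ gives

$$1-g(t)\ge\frac c{\ln\ln t},\qquad g'(t)\ge\frac c{t\ln t\,(\ln\ln t)^2}.$$

So (A.3) yields

$$\|\nabla E\|\ge c2^L|y_{11}|\ge\frac{c}{L(\ln L)^3}.$$

Lemma 9 completes the proof. □

**Proof of Theorem 4.** We adapt the cone argument behind the stable manifold theorem to orbits that escape to infinity. For the use of that theorem at unstable stationary points of gradient descent, see [1,11].

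Let $\mathcal U=\{E<E_1\}\subset\Omega$. Write $E=\tilde E+\psi(\mathbf S)$, where $\psi(\mathbf S)$ is the contribution of Examples 8–10. For the logistic function, $\psi$ is strongly convex on $[-\delta,\delta]^3$, and $\nabla\psi(0)=0$.

On the unit ball about any $\mathbf W\in\mathcal U$, the first two derivatives of $\tilde E$ are bounded by $C$, and those of $\mathbf S$ by $C2^{L(\mathbf W)}$. Let $\Pi(\mathbf W)$ be the orthogonal projection onto the row space of $\mathbf S'(\mathbf W)$. By these bounds and Lemma 6, there is $\rho\in(0,1)$ such that, for $\mathbf W\in\mathcal U$, $L=L(\mathbf W)$ and $\|\mathbf d\|\le\rho$,

$$\|\Pi(\mathbf W+\mathbf d)-\Pi(\mathbf W)\|\le\tfrac14,\tag{A.12}$$
$$\|\Pi(\mathbf W)\mathbf d\|\ge\tfrac12\|\mathbf d\|\ \Longrightarrow\ \|\mathbf S(\mathbf W+\mathbf d)-\mathbf S(\mathbf W)\|\ge c2^L\|\mathbf d\|.\tag{A.13}$$

Let $\Psi(\mathbf W)=\mathbf W-\eta\nabla E(\mathbf W)$, and let $L_*$ be large in terms of $\eta$. Let $Z$ be the Borel set of points whose whole forward orbit, including the point itself, lies in

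$$\mathcal U\cap\{L\ge L_*\}\cap\big\{\|\nabla E\|\le\min\{1,\rho/(4\eta)\}\big\}.$$

On $Z$ we have $\|\mathbf S'^{\mathrm T}\nabla\psi(\mathbf S)\|\le\|\nabla E\|+\|\nabla\tilde E\|\le C$. Hence

$$\|\nabla\psi(\mathbf S)\|+\|\mathbf S\|\le C2^{-L}\quad\text{on }Z.\tag{A.14}$$

Call a pair $\mathbf W,\ \mathbf W+\mathbf d\in Z$ *transverse* if $0<\|\mathbf d\|\le\rho$ and $\|\Pi(\mathbf W)\mathbf d\|\ge\frac12\|\mathbf d\|$. For such a pair, (A.13) and (A.14) give $\|\mathbf d\|\le C4^{-L}\le\rho/2$. By (A.14) and the derivative bounds,

$$\nabla E(\mathbf W+\mathbf d)-\nabla E(\mathbf W)=\mathbf Y+O(\|\mathbf d\|),$$

where

$$\mathbf Y=\mathbf S'(\mathbf W)^{\mathrm T}\big[\nabla\psi(\mathbf S(\mathbf W+\mathbf d))-\nabla\psi(\mathbf S(\mathbf W))\big].$$

The vector $\mathbf Y$ lies in the range of $\Pi(\mathbf W)$. Lemma 6, strong convexity and (A.13) give $\|\mathbf Y\|\ge c4^L\|\mathbf d\|$. Put

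$$\mathbf d^+=\Psi(\mathbf W+\mathbf d)-\Psi(\mathbf W)=-\eta\mathbf Y+O((1+\eta)\|\mathbf d\|).$$

For large $L_*$, we get $\|\mathbf d^+\|\ge2\|\mathbf d\|$ and $\|\Pi(\mathbf W)\mathbf d^+\|\ge\frac34\|\mathbf d^+\|$.

Each of the two points moves by at most $\rho/4$ under $\Psi$, so $\|\mathbf d^+\|\le\rho$. By (A.12), the image pair is again transverse. The distance would therefore double forever while remaining at most $\rho$. Hence there are no transverse pairs. At each of its points, $Z$ thus misses a truncated cone of positive aperture, and the Lebesgue density theorem shows that $Z$ is a null set.

The map $\Psi$ is analytic, and $\det\Psi'\to1$ as $b\to\infty$ with the other weights fixed. So $\Psi$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $\Psi$ are null.

Finally, if $\mathbf W^0\in\mathcal U$ and (4) holds, then the orbit stays in $\mathcal U$, and $L_k\to\infty$ by (A.11). Hence $\mathbf W^0$ belongs to the null set $\bigcup_{k\ge0}\Psi^{-k}(Z)$. □
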